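\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\anti}{anti}
\DeclareMathOperator{\cav}{cav}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Np}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\sc\Large A Semicircle Law for Iterative Isotone Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Iterative Isotone Regression fits a function of bounded variation as the sum of a non-decreasing and a non-increasing component. We determine the limits of these components when the number $k$ of iterations tends to infinity with the sample size $n$, at any speed. They estimate the Jordan decomposition of the regression function if and only if $k=o(n^{2/3})$. At the scale $n^{2/3}$ they acquire a deterministic error, governed by a nonlinear diffusion equation. For $n^{2/3}\ll k\ll n^2$ they have an explicit universal shape, and the graph of the cumulative residuals fills a half-disc. In the last two regimes we also obtain the pointwise limit distribution of the estimator. The proofs view each iterate as a taut string in a tube whose width is the next increment of the algorithm.
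\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
y_i=r(x_i)+\eps_i,\qquad 0<x_1<\dots<x_n<1,
\end{equation}
where $r$ is right-continuous and of bounded variation on $(0,1)$. The errors are i.i.d.\ and centered, with variance $\sigma^2>0$ and a finite fourth moment. The design is deterministic and satisfies
\begin{equation}\label{design}
\max_{i\le n}|x_i-i/n|=o(n^{-1/3}).
\end{equation}
An ordered uniform sample satisfies \eqref{design} almost surely, so a uniform design independent of the errors is covered by conditioning. We write $r=u^\star+b^\star$ for the minimal Jordan decomposition: in terms of Stieltjes measures, $Du^\star=(Dr)^+$ and $Db^\star=-(Dr)^-$, and $\int_0^1b^\star=0$. A vector $z\in\R^n$ is identified with the step function $z(x)=z_{\lceil nx\rceil}$, and its mean is denoted $\bar z$.

\medskip

Let $\iso$ and $\anti$ be the Euclidean projections onto the non-decreasing and the non-increasing vectors. Iterative Isotone Regression (\textsf{I.I.R.}), introduced by Guyader, J\'egou, N\'emeth and N\'emeth \cite{GJNN}, starts from $\hat b^{(0)}=0$ and computes
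\[
\hat u^{(k)}=\iso(y-\hat b^{(k-1)}),\qquad \hat b^{(k)}=\anti(y-\hat u^{(k)}),\qquad \hat y^{(k)}=\hat u^{(k)}+\hat b^{(k)}.
\]
These authors prove that backfitting coincides here with boosting \cite[Theorem 2]{GJNN}: for $k\ge1$,
\begin{equation}\label{boost}
\hat u^{(k+1)}-\hat u^{(k)}=\iso(y-\hat y^{(k)}),\qquad
\hat b^{(k)}-\hat b^{(k-1)}=\anti(y-\hat u^{(k)}-\hat b^{(k-1)}).
\end{equation}
They deduce that, for fixed $n$, the two components converge to the Jordan decomposition of the noisy vector $y$. Guyader, Hengartner, J\'egou and Matzner-L{\o}ber \cite{GHJM} take the limits in the other order. For bounded errors, they obtain consistency along some sequence $(k_n)$, produced by a diagonal argument.

\medskip

We ask what the components look like between these two extremes. It turns out that the noise enters them in a deterministic way, and that over most of the range the result depends on the model only through $\sigma$. Namely, if $n^{2/3}\ll k\ll n^2$, then for every $r$,
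\begin{equation}\label{intro1}
\frac{\sqrt n}{(2k)^{3/4}}\ \hat u^{(k)}(x)\ \longrightarrow\ \frac{\sigma\sqrt\pi}{3}\,\frac{2x-1}{\sqrt{x(1-x)}}
\end{equation}
in probability. In the same range, the polygonal line through the points
\begin{equation}\label{intro2}
\Big(\frac jn\ ,\ \frac{(2k)^{1/4}}{\sigma\sqrt{\pi n}}\sum_{i\le j}\big(\hat y^{(k)}_i-y_i\big)\Big),\qquad 0\le j\le n,
\end{equation}
converges to the upper half-disc with diameter $[0,1]$. Both facts come from an explicit solution of the equation
\begin{equation}\label{intro3}
-\partial_x^2w\,(\partial_tw)^3=\frac{\pi^2\sigma^4}{6},
\end{equation}
which we show to be the scaling limit of the algorithm. Theorem \ref{main} gives the limits in all the other regimes as well.

\medskip

Our main tool is the taut string, familiar from total variation denoising \cite{MvdG,DK}. For that estimator, Mammen and van de Geer \cite{MvdG} found a pointwise limit law where the signal is strictly monotone. Ghoshal, Goswami and Chatterjee \cite{GGC} recently treated piecewise constant signals. The taut string around a Brownian path was studied by Lifshits and Setterqvist \cite{LS} and by Schertzer \cite{Sch}, and Lifshits and Podchishchailov \cite{LP} computed the limiting occupation density of its slope. Their density reappears in Theorem \ref{law}, and the constant in \eqref{intro3} comes from the same integral as their energy constant. In these limit theorems the width of the tube is prescribed. For \textsf{I.I.R.} it is an unknown random function, created by the algorithm, and the problem is to find it. We do so with a superadditive quantity, in the spirit of stochastic homogenization \cite{DM}.

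\medskip

Section \ref{sec:det} contains a deterministic scaling limit for the algorithm. Section \ref{sec:stat} applies it to model \eqref{model}, and Section \ref{sec:disc} comments on the results. Most proofs are in the Appendix. Throughout, the number of iterations is deterministic: data-driven stopping rules and integrated risks are not considered.

\section{A scaling limit for iterated concave majorants}\label{sec:det}

We call \emph{polygon} a continuous piecewise affine function $g$, and denote by $\kappa_g$ the negative part of the measure $g''$. Thus $\kappa_g$ is carried by the concave kinks of $g$. For a finite measure $\mu$ on $(0,1)$, the function
\[
\Gr\mu(x)=\int\min(x,z)\,(1-\max(x,z))\,\mu(dz)
\]
vanishes at $0$ and $1$ and has second derivative $-\mu$. We write $\cav$ for the least concave majorant on $[0,1]$.

Given $y\in\R^n$, put
\[
F(x)=\int_0^x(y-\bar y),\qquad S_{2k-1}(x)=-\int_0^x(\hat u^{(k)}-\bar y),\qquad S_{2k}(x)=\int_0^x\hat b^{(k)}.
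\]
The primitive of $\anti(z)$ is the concave majorant of the primitive of $z$ \cite{BBBB}. Hence the algorithm reads
\[
S_0=0,\qquad S_j=\cav\big(S_{j-1}+(-1)^jF\big),
\]
and all these polygons vanish at $0$ and $1$. For $j\ge1$, let
\[
R_j=S_j-S_{j-1}-(-1)^jF\ge0,\qquad H_j=S_{j+1}-S_{j-1}=R_j+R_{j+1}.
\]
In particular, $R_{2k}(x)=\int_0^x(\hat y^{(k)}-y)$ is the cumulative residual.

Let $f$ and $H\ge0$ be continuous on an interval. A polygon $G$ is \emph{taut for $(f,H)$} if $|G-f|\le H/2$, with $G=f-H/2$ at the concave kinks of $G$ and $G=f+H/2$ at its convex kinks. The following lemma is where \eqref{boost} is used.

\begin{lemma}\label{structure}
\begin{enumerate}
\item[(a)] For $j\ge1$, $H_j=\cav R_j$ and $H_{j+1}\le H_j$.
\item[(b)] For $k\ge1$, the polygon $G_k=S_{2k}-\frac12(S_{2k-1}+S_{2k+1})$ is taut for $(F,H_{2k})$, and $S_{2k}=\Gr\kappa_{G_k}$.
\item[(c)] If $\eta\ge0$ and a polygon $g$ satisfies $|g-F|\le\eta/2$ on $[0,1]$, then $S_{2k}\le\Gr\kappa_g+k\eta$ for all $k$.
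\end{enumerate}
\end{lemma}

Since $S_{2k}-S_{2k-2}=H_{2k-1}$, part (a) gives, for $1\le l\le k$,
\begin{equation}\label{incr}
kH_{2k}\le S_{2k},\qquad (k-l)H_{2k}\le S_{2k}-S_{2l}\le(k-l)H_{2l}.
\end{equation}

Part (b) ties the curvature of $S_{2k}$ to its speed $H_{2k}$. To quantify this, we measure how much concavity a tube forces. For $f$ continuous on a compact interval $I$ with interior $I^\circ$, set
\[
T(f,I,\eta)=\inf\big\{\kappa_g(I^\circ):\ g\text{ a polygon},\ |g-f|\le\eta/2\text{ on }I\big\}.
\]
Here $\eta>0$, and $\eta=0$ is also allowed if $f$ is a polygon. This quantity is monotone and superadditive in $I$, non-increasing in $\eta$, and positively homogeneous in $(f,\eta)$. It does not change when an affine function is added to $f$, and
\begin{equation}\label{subadd}
T(f_1+f_2,I,\eta_1+\eta_2)\le T(f_1,I,\eta_1)+T(f_2,I,\eta_2).
\end{equation}
For $\eta>0$ it is therefore convex and continuous in $\eta$, and continuous in $f$ for the uniform norm. Moreover, if $f_n\to f$ uniformly, $\eta_n\to0$, and $f''$ is a finite measure, then
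\begin{equation}\label{lsc}
\liminf T(f_n,I,\eta_n)\ge(f'')^-(I^\circ).
\end{equation}
Indeed, the right-hand side is the supremum of $-\int\chi''f$ over $\chi\in C_c^\infty(I^\circ)$ with $0\le\chi\le1$.

The next lemma says that taut polygons nearly attain $T$ on every subinterval. We denote by $J^\ell$ the closed $\ell$-neighborhood of a compact interval $J$.

\begin{lemma}\label{local}
If $G$ is taut for $(f,H)$ on $J^\ell$ and $\eta_1\le H\le\eta_2$ there, then
\begin{equation}\label{loc1}
T(f,J,\eta_2)\le\kappa_G(J)\le T(f,J^\ell,\eta_1)+2\eta_2/\ell.
\end{equation}
Consequently, if $I=J_1\cup\dots\cup J_m$, $f$ is continuous on $I^\ell$ and $\eta>0$, then
\begin{equation}\label{loc2}
T(f,I,\eta)\le\sum_{i=1}^m\big(T(f,J_i^\ell,\eta)+2\eta/\ell\big).
\end{equation}
\end{lemma}

To compute $T$, we count peaks. Let $\Np_\eta(f,I)$ be the supremum of the integers $m\ge0$ for which there are points $s_0<p_1<s_1<\dots<p_m<s_m$ in $I$ with
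\[
f(p_i)\ge\eta+\max\big(f(s_{i-1}),f(s_i)\big),\qquad 1\le i\le m.
\]
This is the notion of extremum used by Neveu and Pitman \cite{NP}. The following identity is a form of the principle that taut strings have as few extremes as possible (compare \cite{DK}).

\begin{lemma}\label{coarea}
For $\eta>0$, $\displaystyle T(f,I,\eta)=\int_\R\Np_\eta(f-v\,\id,I)\,dv$.
\end{lemma}

We can now describe the limit. Call $\Psi:(0,1)\times[0,\infty)\to(0,\infty]$ \emph{admissible} if it is measurable in $x$, continuous and strictly decreasing in $\eta$, and $\Psi(x,\eta)\le C\eta^{-3}$ for some constant $C$. Consider the problem
\begin{equation}\label{pde}
-\partial_x^2w=\Psi(x,\partial_tw),\qquad w(0,x)=w(t,0)=w(t,1)=0.
\end{equation}
By a \emph{solution} we mean a continuous function $w$ on $[0,\infty)\times[0,1]$ with these boundary values, such that $\partial_tw$ is non-negative and continuous on $(0,\infty)\times[0,1]$. For each $t>0$, the right-hand side must be locally integrable and the equation must hold in the sense of distributions on $(0,1)$. In particular, $w(t,\cdot)$ is $C^1$ and strictly concave on $(0,1)$.

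\begin{theorem}\label{homog}
Let $\Psi$ be admissible and $\nu$ a finite measure on $(0,1)$. Let $\mathcal D$ be a countable dense subset of $[0,1]$ that contains $0$ and $1$ and no atom of $\nu$. Consider data vectors with centered primitives $F_n$, and numbers $K_n\to\infty$, such that
\begin{equation}\label{hyp}
T(F_n,I,\eta/K_n)\longrightarrow\nu(I)+\int_I\Psi(x,\eta)\,dx
\end{equation}
for all rational $\eta\ge0$ and all intervals $I$ with endpoints in $\mathcal D$. Then \eqref{pde} has a unique solution $w$. Whenever $k_n/K_n\to t\in(0,\infty)$, the iterates built from $F_n$ satisfy
\[
S_{2k_n}\to\Gr\nu+w(t,\cdot),\qquad K_nH_{2k_n}\to\partial_tw(t,\cdot),
\]
uniformly on $[0,1]$.
\end{theorem}

Hypothesis \eqref{hyp} involves only countably many limits. By extracting almost surely convergent subsequences, we see that the theorem remains true for random data, with convergence in probability in both the hypothesis and the conclusion.

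\section{Iterative Isotone Regression on noisy data}\label{sec:stat}

\subsection{Notations and the effective equation}

Let $(\eps_i)_{i\in\Z}$ be i.i.d., and let $\xi$ be the polygon on $\R$ with $\xi(0)=0$ and slope $\eps_i$ on $(i-1,i)$. For a positive integer $\lambda$, put $W_\lambda(s)=\lambda^{-1/2}\xi(\lambda s)$. Let $W$ be a standard two-sided Brownian motion and $q_a(s)=as^2/2$. For $\eta>0$, define
\begin{equation}\label{psi}
\psi(\eta,0)=\frac{\pi^2\sigma^4}{6\eta^3},\qquad
\psi(\eta,a)=|a|\ \E\,\Np_\eta(\sigma W+q_{|a|},\R)\quad(a\ne0),
\end{equation}
and set $\psi(0,a)=\infty$. We also put
\[
\Phi(\eta,a)=a^-+\psi(\eta,a),\qquad
\psi_\eps(\eta)=\sup_{m\in\mathbb N,\ m\ge1}\frac1m\,\E\,T(\xi,[0,m],\eta).
\]

\begin{proposition}\label{lln}
Let $I_n$ be intervals with lengths $|I_n|\to\infty$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\lambda_n\to\infty$ and $\eta>0$, then $T(W_{\lambda_n}+q_a,I_n,\eta)/|I_n|\to\Phi(\eta,a)$.
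\item[(b)] If $\eta\ge0$, then $T(\xi,I_n,\eta)/|I_n|\to\psi_\eps(\eta)$. Moreover, $\psi_\eps(0)=\frac12\E|\eps_1-\eps_2|$.
\end{enumerate}
For $\eta>0$, the function $\Phi(\eta,\cdot)$ is $1$-Lipschitz and $\psi(\eta,a)\le\psi(\eta,0)$. The function $\psi_\eps$ is admissible, and so is $(x,\eta)\mapsto\psi(\eta,a(x))$ for any measurable real function $a$.
\end{proposition}

We return to model \eqref{model}. To an integer $\lambda_n$, which will be the order of the number of observations in a level set of the fit, we associate a time scale and an amplitude:
\[
K_n=(n/\lambda_n)^2,\qquad A_n=n\lambda_n^{-3/2}=K_n^{3/4}n^{-1/2}.
\]
We denote by $r'$ the almost everywhere derivative of $r$.

\begin{proposition}\label{verify}
The data $y/A_n$ satisfy \eqref{hyp} in probability in each of the following cases.
\begin{enumerate}
\item[(a)] $\lambda_n=\lceil n^{2/3}\rceil$, with $\nu=(Dr)^-$ and $\Psi(x,\eta)=\psi(\eta,r'(x))$.
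\item[(b)] $1\ll\lambda_n\ll n^{2/3}$, with $\nu=0$ and $\Psi(x,\eta)=\psi(\eta,0)$. If $r$ is constant, $1\ll\lambda_n\ll n$ is enough.
\item[(c)] $\lambda_n=1$, with $\nu=0$ and $\Psi(x,\eta)=\psi_\eps(\eta)$.
\end{enumerate}
\end{proposition}

Let $w_r$, $w_0$ and $w_\eps$ be the solutions of \eqref{pde} in cases (a), (b) and (c). In case (b) the equation is \eqref{intro3}. The function $\phi(x)=\sqrt{x(1-x)}$ satisfies $\phi''=-\frac14\phi^{-3}$, so substitution and uniqueness give
\begin{equation}\label{explicit}
w_0(t,x)=\tfrac23\,\sigma(2t)^{3/4}\sqrt{\pi x(1-x)},\qquad
\partial_tw_0(t,x)=\sigma(2t)^{-1/4}\sqrt{\pi x(1-x)}.
\end{equation}

\subsection{The limits of the two components}

Recall that $H_{2k}$ is the concave majorant of the cumulative residual.

\begin{theorem}\label{main}
In model \eqref{model}, let $k=k_n\to\infty$ and $x\in(0,1)$. In (i) and (ii), assume that $r$ is continuous at $x$. The following limits hold in probability, and those of $H_{2k}$ are uniform on $[0,1]$.
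\begin{enumerate}
\item[(i)] If $k\ll n^{2/3}$, then $\hat u^{(k)}(x)\to u^\star(x)$ and $\hat b^{(k)}(x)\to b^\star(x)$.
\item[(ii)] If $k/n^{2/3}\to t\in(0,\infty)$, then $n^{2/3}H_{2k}\to\partial_tw_r(t,\cdot)$, and
\[
\hat u^{(k)}(x)\to u^\star(x)-\partial_xw_r(t,x),\qquad
\hat b^{(k)}(x)\to b^\star(x)+\partial_xw_r(t,x).
\]
\item[(iii)] If $n^{2/3}\ll k\ll n^2$, or if $r$ is constant and $k\ll n^2$, then
\[
\sqrt n\,(2k)^{1/4}H_{2k}(x)\to\sigma\sqrt{\pi x(1-x)},\qquad
\frac{\sqrt n\,(\hat u^{(k)}(x)-\bar y)}{(2k)^{3/4}}\to\frac{\sigma\sqrt\pi}{3}\frac{2x-1}{\sqrt{x(1-x)}}.
\]
\item[(iv)] If $k/n^2\to t\in(0,\infty)$, then $nH_{2k}\to\partial_tw_\eps(t,\cdot)$ and $\hat u^{(k)}(x)/n\to-\partial_xw_\eps(t,x)$.
\item[(v)] If $k\gg n^2$, then $\hat u^{(k)}(x)/n\to\frac14(2x-1)\,\E|\eps_1-\eps_2|$.
\end{enumerate}
In (iii)--(v), the component $\hat b^{(k)}(x)$, multiplied by the same factor, has the opposite limit.
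\end{theorem}

\begin{proof}
Take $\lambda_n=\lceil n^{2/3}\rceil$ in (i) and (ii), $\lambda_n=\lceil n/\sqrt k\rceil$ in (iii), and $\lambda_n=1$ in (iv) and (v). In (iii) we have $k/K_n\to1$. The noise contributes $O_\P(n^{-1/2})$ to $F$. Hence $F/A_n$ converges uniformly to $P(x)=\int_0^x(r-\int_0^1r)$ in (i) and (ii), where $A_n\to1$, and to $0$ in the other cases.

In (ii)--(iv), Theorem \ref{homog}, Proposition \ref{verify} and \eqref{explicit} give the limits of $H_{2k}$ and of $S_{2k}/A_n$. We identify the limit of $S_{2k}/A_n$ in the two remaining cases.

In (i), put $\nu=(Dr)^-$. For every $t>0$, we eventually have $S_{2k}\le S_{2\lceil tK_n\rceil}$. Letting $t\to0$ in (ii), we get $S_{2k}\le\Gr\nu+o_\P(1)$. Then $H_{2k}\to0$ by \eqref{incr}, so that $G_k\to P$ uniformly. Applying \eqref{lsc} on the cells of a fine partition gives $S_{2k}=\Gr\kappa_{G_k}\ge\Gr\nu-o_\P(1)$. Thus $S_{2k}\to\Gr\nu$.

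In (v), Lemma \ref{structure}(c) with $g=F$, together with \eqref{hyp} at $\eta=0$, gives
\[
S_{2k}(x)/n\le\tfrac12\psi_\eps(0)\,x(1-x)+o_\P(1).
\]
By monotonicity and (iv), $S_{2k}/n\ge w_\eps(t,\cdot)-o_\P(1)$ for every $t$. Now $w_\eps=\Gr(\psi_\eps(\partial_tw_\eps)\,dx)$ is bounded, and $t\,\partial_tw_\eps\le w_\eps$ by \eqref{incr}. As $t\to\infty$, it follows that $\partial_tw_\eps\to0$ uniformly, so that $w_\eps(t,x)\to\frac12\psi_\eps(0)x(1-x)$. The two bounds match.

In all five cases, $0\le R_{2k}\le H_{2k}\le S_{2k}/k$. The identity $S_{2k-1}=S_{2k}-F-R_{2k}$ therefore gives the limit of $S_{2k-1}/A_n$. When concave functions converge, their one-sided derivatives converge at every interior point where the limit is differentiable. It remains to use
\[
\hat b^{(k)}(x)=S_{2k}'(x-),\qquad \hat u^{(k)}(x)-\bar y=-S_{2k-1}'(x-),
\]
and the fact that $\Gr((Dr)^-)$ is the primitive of $b^\star$.
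\end{proof}

\begin{corollary}\label{iff}
Let $k_n\to\infty$. Then $\hat u^{(k_n)}(x)\to u^\star(x)$ in probability at every continuity point of $r$ if and only if $k_n=o(n^{2/3})$.
\end{corollary}

\begin{proof}
Sufficiency is (i). If the condition fails, some subsequence falls under one of (ii)--(v). There, the additional term in (ii), or the coefficient of the diverging factor in (iii)--(v), is strictly increasing in $x$. It vanishes at one point at most.
\end{proof}

\begin{corollary}[Semicircle law]\label{disc}
In case (iii), the polygonal line \eqref{intro2} converges in probability, for the Hausdorff distance, to the half-disc $\{(x,z):0\le x\le1,\ 0\le z\le\sqrt{x(1-x)}\}$.
\end{corollary}

\begin{proof}
This line is the rescaled graph of $R_{2k}$, and $0\le R_{2k}\le H_{2k}$. Both $S_{2k}/A_n$ and $S_{2k+1}/A_n$ converge to a strictly concave function. With probability tending to one, any given interval thus contains a kink of each. At the first kink $R_{2k}=0$, and at the second $R_{2k}=H_{2k}$. We conclude by the limit of $H_{2k}$ and the intermediate value theorem.
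\end{proof}

\subsection{The limit distribution of the estimator}

Once the width of the tube is known, the fluctuations of the sum $\hat y^{(k)}$ can be found as well. For $h>0$ and $a,v\in\R$, let $X(s)=\sigma W(s)+as^2/2-vs$. Run each of the two paths $(X(\pm s))_{s\ge0}$ until its range is an interval of length $h$, and call this interval $[m_\pm,m_\pm+h]$. Put
\[
p(v;h,a)=\P(m_+>m_-).
\]

\begin{theorem}\label{law}
Suppose that $r$ is differentiable at $x\in(0,1)$. In case (ii) of Theorem \ref{main}, the variable $n^{1/3}(\hat y^{(k)}(x)-r(x))$ converges in distribution, and for every $v\in\R$,
\[
\P\Big(n^{1/3}\big(\hat y^{(k)}(x)-r(x)\big)>v\Big)\longrightarrow p\big(v;\partial_tw_r(t,x),r'(x)\big).
\]
In case (iii), the variable
\[
\frac{\sqrt{\pi n\,x(1-x)}}{\sigma\,(2k)^{1/4}}\,\big(\hat y^{(k)}(x)-r(x)\big)
\]
converges in distribution to the law with density $(v\coth v-1)/\sinh^2v$.
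\end{theorem}

\section{Discussion}\label{sec:disc}

A good fit does not imply that its components are meaningful. For $n^{2/3}\ll k\ll n^2$, Theorem \ref{law} shows that $\hat y^{(k)}(x)$ is still consistent, while by \eqref{intro1} its two components diverge and their leading terms no longer depend on $r$. A user interested in the Jordan decomposition must therefore stop much earlier. By Corollary \ref{iff}, the threshold is the same for every regression function.

\medskip

The equation for $w_r$ involves $r$ only through $|r'|$. Jumps, and more generally the singular part of $Dr$, have no effect on it. For a step function we thus have $w_r=w_0$, and the error in case (ii) is given explicitly by \eqref{explicit}. In particular, the residuals lie under a single arch over $[0,1]$, whatever the number of jumps.

\medskip

We have no closed form for $\psi(\eta,a)$ when $a\ne0$. The fourth moment is used only in Step 1 of the proof of Proposition \ref{lln}, to control the kinks forced by single errors larger than the tube. We have not determined the limits under heavier tails.

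\section{Appendix}

\subsection{Proof of Lemma \ref{structure}}

The functions $R_{2k}$ and $R_{2k-1}$ are the primitives of $\hat y^{(k)}-y$ and of $y-\hat u^{(k)}-\hat b^{(k-1)}$. Integrating \eqref{boost} therefore gives $H_j=\cav R_j$. Since $R_{j+1}\le H_j$ and $H_j$ is concave, $H_{j+1}\le H_j$. This is (a).

A concave majorant touches its obstacle at each of its kinks, so $R_j=0$ at the kinks of $S_j$. Since $H_j$ is concave, every kink of $S_{j-1}$ is a kink of $S_{j+1}$. Next, $S_j$ and $S_{j+1}$ have no common kink. This is clear for $j=0$. If $j\ge1$ were the first index with a common kink $c$, then $H_j(c)=0$. The non-negative concave function $H_j$ would vanish identically, and $c$ would be a kink of both $S_{j-1}=S_{j+1}$ and $S_j$, a contradiction.

Hence $\kappa_{G_k}=-S_{2k}''$. The concave kinks of $G_k$ are those of $S_{2k}$, where $R_{2k}=0$. Its convex kinks are those of $S_{2k+1}$, where $R_{2k}=H_{2k}$. Since $G_k-F=R_{2k}-H_{2k}/2$, we get (b).

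For (c), put $B=\Gr\kappa_g$. Both $B$ and $B-g$ are concave, and $S_0\le B$. If $S_{2k}\le B+k\eta$, the definition of the concave majorant gives successively
\[
S_{2k+1}\le B-g+(k+\tfrac12)\eta,\qquad S_{2k+2}\le B+(k+1)\eta.
\]
The claim follows by induction. \qed

\subsection{Proof of Lemma \ref{local}}

The first inequality in \eqref{loc1} holds by definition. For the second, we use a discrete version of Kato's inequality. Let $g$ be a polygon with $|g-f|\le\eta_1/2$ on $J^\ell$, and put $\zeta=g-G$. We claim that at every interior point $c$,
\begin{equation}\label{kato}
\kappa_G\{c\}\le\kappa_g\{c\}+(\zeta^+)''\{c\}.
\end{equation}
Suppose first that $c$ is a concave kink of $G$, or that $\zeta(c)>0$. In both cases, tautness shows that $\zeta(c)\ge0$ and that $c$ is not a convex kink of $G$. Then $\zeta^+-\zeta$ has a minimum at $c$, so
\[
(\zeta^+)''\{c\}\ge\zeta''\{c\}=g''\{c\}+\kappa_G\{c\},
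\]
which gives \eqref{kato}. In the remaining case, $\kappa_G\{c\}=0$ and $\zeta^+$ has a minimum at $c$, so \eqref{kato} holds again.

Let $\chi$ equal $1$ on $J$, vanish at the endpoints of $J^\ell$, and be affine in between. As $0\le\zeta^+\le\eta_2$,
\[
\int\chi\,d(\zeta^+)''=-\int\chi'\,(\zeta^+)'\le2\eta_2/\ell.
\]
Integrating \eqref{kato} against $\chi$ and taking the infimum over $g$ proves \eqref{loc1}.

If $f$ is a polygon, there exists a taut polygon for $(f,\eta)$ that equals $f+\eta/2$ at both endpoints. Indeed, minimize $\int(G')^2$ among the polygons in the tube that have these end values and the same nodes as $f$. The first-order conditions are exactly tautness. With such a $G$ on $I^\ell$, we have $T(f,I,\eta)\le\sum_i\kappa_G(J_i)$, and \eqref{loc2} follows from \eqref{loc1}. It extends to continuous $f$ by uniform approximation. \qed

\subsection{Proof of Lemma \ref{coarea}}

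If $v$ is not a slope of the polygon $g$, let $d_g(v)$ be the number of interior local maxima of $g-v\,\id$. These are the kinks $c$ with $g'(c-)>v>g'(c+)$, so $\kappa_g(I^\circ)=\int d_g(v)\,dv$.

Suppose that $|g-f|\le\eta'/2$ with $\eta'<\eta$. Each peak $(s_{i-1},p_i,s_i)$ of $f-v\,\id$ forces a local maximum of $g-v\,\id$ in $(s_{i-1},s_i)$. The integral in the lemma is thus at most $T(f,I,\eta')$.

Conversely, take a polygon $\tilde f$ with $|\tilde f-f|\le\delta$. Let $G$ be taut for $(\tilde f,\eta+2\delta)$, with both ends at the top of the tube. All local minima of $G-v\,\id$, including those at the endpoints, lie at the top of the tube. All its interior local maxima lie at the bottom. Each such maximum and its two neighboring minima form a peak of $f-v\,\id$ of height at least $\eta$. Hence $d_G(v)\le\Np_\eta(f-v\,\id,I)$, and the integral is at least $T(f,I,\eta+4\delta)$. We conclude by the continuity of $T$ in $\eta$. \qed

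\subsection{Proof of Theorem \ref{homog}}

\emph{Step 1: uniqueness.} Let $w$ and $\tilde w$ be solutions, and let $\delta,\tau>0$. Suppose that $w-\tilde w-\delta t$ has a positive maximum on $[0,\tau]\times[0,1]$. Take a maximum point $(t_0,x_0)$, with $x_0$ as small as possible for this $t_0$. Then $t_0>0$, $0<x_0<1$, and $\partial_tw\ge\partial_t\tilde w+\delta$ at this point. By continuity and \eqref{pde}, the function $(w-\tilde w)(t_0,\cdot)$ is convex near $x_0$. Having a maximum at $x_0$, it is constant near $x_0$, which contradicts the choice of $x_0$. So $w\le\tilde w$, and equality follows by symmetry.

\medskip

\emph{Step 2: compactness.} Write $\mu_\eta=\nu+\Psi(x,\eta)\,dx$. Fix a rational $\eta>0$, and choose polygons $g_n$ that attain $T(F_n,[0,1],\eta/K_n)$ up to $o(1)$. By \eqref{hyp}, the total mass of $\kappa_{g_n}$ converges to that of $\mu_\eta$, and $\liminf\kappa_{g_n}(I^\circ)\ge\mu_\eta(I)$ whenever $I$ has its endpoints in $\mathcal D$. Hence $\kappa_{g_n}\to\mu_\eta$ weakly on $[0,1]$, and $\Gr\kappa_{g_n}\to\Gr\mu_\eta$ uniformly. Lemma \ref{structure}(c) gives, uniformly in $k$ and $x$,
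\begin{equation}\label{barrier}
S_{2k}(x)\le\Gr\nu(x)+C\eta^{-3}x(1-x)+\eta k/K_n+o(1).
\end{equation}

Let $k_n/K_n\to t>0$. The functions $S_{2k_n}$ and $K_nH_{2k_n}$ are concave and non-negative. By \eqref{incr} and \eqref{barrier} they are uniformly bounded. Since $\eta$ is arbitrary, they are also uniformly small near $0$ and $1$ for large $n$. Both sequences are thus relatively compact in $C[0,1]$.

From any subsequence, extract a further one along which $S_{2\lceil tK_n\rceil}$ converges uniformly for all rational $t>0$. By \eqref{incr}, there is then a function $S$ such that $S_{2k_n}\to S(t,\cdot)$ uniformly whenever $k_n/K_n\to t\in(0,\infty)$. We work along this subsequence.

\medskip

\emph{Step 3: the equation.} Let $k_n/K_n\to t>0$, and let $\theta$ be a uniform limit point of $K_nH_{2k_n}$. By Lemma \ref{structure}(b), the measures $\kappa_{G_{k_n}}$ converge vaguely on $(0,1)$ to the Radon measure $m=-\partial_x^2S(t,\cdot)$. We claim that, for $I\subset(0,1)$ with endpoints in $\mathcal D$,
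\begin{equation}\label{sandwich}
m(I)\ge\mu_{\max_I\theta}(I),\qquad m(I^\circ)\le\mu_{\min_I\theta}(I).
\end{equation}
For the first inequality, apply the lower bound in \eqref{loc1} and then \eqref{hyp}, with a rational $\eta>\max_I\theta$, and let $\eta$ decrease. For the second, apply the upper bound in \eqref{loc1} to any $J$ with $J^\ell\subset I$. Its error term is $O(1/(\ell K_n))$. Then use \eqref{hyp} with rationals $\eta$ increasing to $\min_I\theta$, or with $\eta=0$ if this minimum is zero.

Being concave, $\theta$ is either positive on $(0,1)$ or identically zero. In the latter case, the first inequality in \eqref{sandwich} shows that $\Psi(\cdot,0)$ is locally integrable. In both cases the second inequality shows that $m$ has no atom in $\mathcal D$. Summing \eqref{sandwich} over finer and finer partitions and using dominated convergence, we obtain
\begin{equation}\label{ident}
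-\partial_x^2S(t,\cdot)=\nu+\Psi(x,\theta(x))\,dx.
\end{equation}

\emph{Step 4: conclusion.} Since $\Psi$ is strictly decreasing in $\eta$, equation \eqref{ident} determines $\theta$. Thus $K_nH_{2k_n}$ converges uniformly to a function $h(t,\cdot)$, the same for all sequences with $k_n/K_n\to t$. A diagonal argument then shows that $t\mapsto h(t,\cdot)$ is continuous for the uniform norm. Passing to the limit in \eqref{incr}, we find $\partial_tS=h$.

The function $w=S-\Gr\nu$ vanishes at $x=0$ and $x=1$, and is concave in $x$ by \eqref{ident}. With \eqref{barrier}, this gives
\[
0\le w(t,x)\le C\eta^{-3}+\eta t
\]
for every rational $\eta>0$. Hence $w(t,\cdot)\to0$ uniformly as $t\to0$, and $w$ solves \eqref{pde}. By Step 1 the limit does not depend on the subsequence, so the whole sequence converges. \qed

\subsection{Proof of Proposition \ref{lln}}

Interpolating $q_a$ on a fine grid, and using \eqref{subadd} and continuity in $\eta$, we get for $\eta>0$
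\begin{equation}\label{parab}
T(f+q_a,I,\eta)\le T(f,I,\eta)+a^-|I|.
\end{equation}

\emph{Step 1: uniform integrability.} Fix $\eta>0$ and an integer $L\ge1$. We show that the variables $T(W_\lambda,[0,L],\eta)$, $\lambda\ge1$, are uniformly integrable. Put $c=\eta/64$. Write $W_\lambda=U+V$, where $U$ is built from the centered truncations of the $\eps_i$ to $\{|\eps_i|\le c\sqrt\lambda\}$. The slopes of $W_\lambda$ are the $\sqrt\lambda\,\eps_i$, so
\[
\E\,T(V,[0,L],0)\le2L\lambda^{3/2}\,\E\big[|\eps_1|;|\eps_1|>c\sqrt\lambda\big]
\le2Lc^{-3}\,\E\big[\eps_1^4;|\eps_1|>c\sqrt\lambda\big]\to0.
\]
By \eqref{subadd}, it now suffices to bound $T(U,[0,L],\eta)$ in $L^2$.

Let $M$ be the least $m$ such that $U$ has oscillation at most $\eta/2$ on each of $m$ equal cells of $[0,L]$. The steps of $U$ are bounded by $2c$, so $M\le L\lambda$. Linear interpolation on these cells gives $T(U,[0,L],\eta)\le M^2\eta/L$.

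We bound the tail of $M$ by the argument of Hoffmann-J{\o}rgensen's inequality. For $m\le L\lambda$, a cell is covered by at most $3L\lambda/m$ steps. Over these steps, record the successive times at which the walk is at distance at least $c$ from its last recorded position. Each such move has size at most $3c$. An oscillation larger than $\eta/2=32c$ requires a displacement larger than $16c$ from the starting point, hence at least six moves. Kolmogorov's inequality and the strong Markov property give
\[
\P(M>m)\le m\Big(\frac{3\sigma^2L}{c^2m}\Big)^6.
\]
Thus $\E M^4$ is bounded uniformly in $\lambda$, as required.

\medskip

\emph{Step 2: existence of the limit.} Let $e(L)=\E\,T(\sigma W+q_a,[0,L],\eta)$. By Donsker's theorem, Step 1 and \eqref{parab}, this is finite and is the limit of $\E\,T(W_\lambda+q_a,[0,L],\eta)$. Translating $q_a$ changes it by an affine function. Hence $e$ is superadditive, and the values of $T(W_\lambda+q_a,\cdot,\eta)$ on the blocks $[iL,(i+1)L]$ are i.i.d. For $L\ge2$, the same is true on the blocks $[iL-1,(i+1)L+1]$ with $i$ of a given parity.

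Apply the weak law of large numbers for uniformly integrable arrays. Superadditivity, and \eqref{loc2} with $\ell=1$, give
\[
\frac{e(L)}L-o_\P(1)\le\frac{T(W_{\lambda_n}+q_a,I_n,\eta)}{|I_n|}\le\frac{e(L+2)+2\eta}L+o_\P(1).
\]
So $\gamma(\eta,a)=\lim_Le(L)/L$ is finite and is the limit in (a). By \eqref{parab}, it is $1$-Lipschitz in $a$, and $\gamma(\eta,|a|)\le\gamma(\eta,0)$. We next show that $\gamma=\Phi$.

\medskip

\emph{Step 3: the case $a=0$.} By homogeneity we may take $\sigma=1$. Let $X=W-v\,\id$ and $\tau_0=0$. For odd $j$, let $\tau_j$ be the first time at which $X$ is $\eta$ above its minimum since $\tau_{j-1}$. For even $j$, let it be the first time at which $X$ is $\eta$ below its maximum since $\tau_{j-1}$. Then
\[
\Np_\eta(X,[0,L])=\max\{m:\tau_{2m}\le L\}.
\]
Indeed, any system of peaks satisfies $\tau_{2i-1}\le p_i$ and $\tau_{2i}\le s_i$. Conversely, the successive extrema between the stopping times, followed by $\tau_{2m}$, form such a system.

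For a Brownian motion with drift $\mu$, the mean time needed to fall $\eta$ below the running maximum is $(e^{2\mu\eta}-1-2\mu\eta)/(2\mu^2)$ \cite{Tay}. Adding the values for $\mu=\pm v$ gives $\E\tau_2=2\sinh^2(v\eta)/v^2$. By the renewal theorem and superadditivity, $\E\,\Np_\eta(X,[0,L])/L$ increases to $1/\E\tau_2$ along the powers of two. Lemma \ref{coarea} and monotone convergence yield
\[
\gamma(\eta,0)=\int_\R\frac{v^2}{2\sinh^2(v\eta)}\,dv=\frac{\pi^2}{6\eta^3}.
\]

\emph{Step 4: the case $a\ne0$.} Let $X=\sigma W+q_a$. Subtracting $v\,\id$ shifts the vertex of the parabola by $v/a$. By Lemma \ref{coarea} and the stationarity of Brownian increments,
\[
\frac{e(L)}L=|a|\ \E\Big[\frac1L\int_\R\Np_\eta(X,[s,s+L])\,ds\Big].
\]
The peak count is superadditive in the interval. Grouping the values of $s$ modulo $L$ shows that the bracket is at most $\Np_\eta(X,\R)$. It is also at least $(1-2B/L)\,\Np_\eta(X,[-B,B])$ for every $B>0$. Hence $\gamma(\eta,a)=|a|\,\E\,\Np_\eta(X,\R)$.

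For $a>0$, this is $\Phi(\eta,a)$. For $a<0$, the path $X$ tends to $-\infty$ at both ends, so it has one more peak than $-X$. Thus $\gamma(\eta,a)=|a|+\psi(\eta,a)=\Phi(\eta,a)$. This proves (a).

\medskip

\emph{Step 5: part (b) and admissibility.} For $\eta>0$, the block argument of Step 2 applies to $\xi$ and gives (b). For $\eta=0$, use the law of large numbers and $T(\xi,[0,m],0)=\sum_{i=1}^{m-1}(\eps_i-\eps_{i+1})^+$. By scaling and \eqref{loc2},
\[
\psi_\eps(\sqrt\lambda)\le\lambda^{-3/2}\big(\E\,T(W_\lambda,[0,3],1)+2\big).
\]
With Step 1 and monotonicity, this gives $\psi_\eps(\eta)\le C\eta^{-3}$.

The functions $\psi_\eps$ and $\psi(\cdot,a)$ are convex on $(0,\infty)$, as limits of convex functions. They are positive, because peaks of any given height occur with positive probability, and they tend to $0$ at infinity. They are therefore continuous and strictly decreasing on $(0,\infty)$. At $\eta=0$, the function $\psi_\eps$ is continuous by \eqref{lsc} and monotone convergence. Finally, $\psi(\eta,a)\to\infty$ as $\eta\to0$. This is clear for $a=0$, and for $a\ne0$ it holds because $\sigma W+q_{|a|}$ has infinitely many strict local maxima. \qed

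\subsection{Proof of Proposition \ref{verify}}

Extend $r$ by the constants $r(0+)$ and $r(1-)$, and set $x_i=i/n$ for $i\le0$ and for $i>n$. Up to an affine function, the centered primitive of $y/A_n$ is the restriction to $[0,1]$ of $Z_n+P_n$, where
\[
Z_n(x)=K_n^{-1}W_{\lambda_n}\big(\sqrt{K_n}\,x\big),\qquad P_n'(x)=r(x_{\lceil nx\rceil})/A_n.
\]
For any compact interval $J$, a change of scale gives
\begin{equation}\label{scale}
T(Z_n+q_a,J,\eta/K_n)=K_n^{-1/2}\,T\big(W_{\lambda_n}+q_a,\sqrt{K_n}\,J,\eta\big).
\end{equation}
In cases (a) and (b), the statement for $\eta=0$, whose limit is infinite, follows from the statements for $\eta>0$ by monotonicity. In cases (b) and (c), the total mass of $|P_n''|$ tends to zero. These two cases thus follow from \eqref{subadd}, \eqref{scale} and Proposition \ref{lln}.

We turn to (a), where $A_n=1+O(n^{-2/3})$ and $K_n\sim n^{2/3}$. Fix $\eta>0$, let $D^sr$ be the singular part of $Dr$, and put
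\[
T_n(J)=T(Z_n+P_n,J,\eta/K_n),\qquad
\mu=(Dr)^-+\psi(\eta,r')\,dx=(D^sr)^-+\Phi(\eta,r')\,dx.
\]
We must show that $T_n(I)\to\mu(I)$ when the endpoints of $I$ are continuity points of $r$. All partitions below are made at such points.

For $a\in\R$, write $P_n=q_a+E_n+Q_n$, where $Q_n$ is a polygon with slopes $(r(x_i)-ax_i)/A_n$. By \eqref{design},
\[
\limsup\kappa_{\pm Q_n}(J)\le(Dr-a\,dx)^\mp(J),\qquad \sup_J|E_n'|\le\delta_n
\]
for some positive $\delta_n=o(n^{-1/3})$. For any $\eta'>0$, interpolating $E_n$ with mesh $\eta'/(2K_n\delta_n)$ gives
\[
T(\pm E_n,J,\eta'/K_n)\le4|J|K_n\delta_n^2/\eta'\to0.
\]
From \eqref{subadd}, \eqref{scale}, Proposition \ref{lln} and the continuity of $\Phi$ in $\eta$, we get
\[
-|Dr-a\,dx|(J)-o_\P(1)\le T_n(J)-|J|\,\Phi(\eta,a)\le(Dr-a\,dx)^-(J)+o_\P(1).
\]
Since $\Phi$ is $1$-Lipschitz in $a$, it follows that
\begin{equation}\label{cell}
-2|D^sr|(J)-2\int_J|r'-a|-o_\P(1)\le T_n(J)-\mu(J)\le2\int_J|r'-a|+o_\P(1).
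\end{equation}

Choose a partition $(J_i)$ of $I$ and constants $a_i$ such that $\sum_i\int_{J_i}|r'-a_i|$ is as small as desired. Apply \eqref{loc2} with a fixed $\ell$, whose error term is $O(1/(\ell K_n))$. Then apply \eqref{cell} on each $J_i^\ell$ and let $\ell\to0$. This gives $T_n(I)\le\mu(I)+o_\P(1)$. In the same way, superadditivity and \eqref{cell} give
\[
T_n(I)\ge\mu(I)-2|D^sr|(I)-o_\P(1).
\]
There is a second lower bound. Since $Z_n+P_n$ converges uniformly to a primitive of $r$, inequality \eqref{lsc} gives
\[
T_n(I)\ge(Dr)^-(I)-o_\P(1)\ge\mu(I)-\psi(\eta,0)\,|I|-o_\P(1).
\]
The measure $D^sr$ is singular, so there are partitions $(I_i)$ of $I$ for which $\sum_i\min(|D^sr|(I_i),|I_i|)$ is arbitrarily small. Using the better of the two lower bounds on each cell, and superadditivity, we conclude that $T_n(I)\ge\mu(I)-o_\P(1)$. \qed

\subsection{Proof of Theorem \ref{law}}

Take $\lambda=\lambda_n$ as in the proof of Theorem \ref{main}. In case (ii), put $a=r'(x)$ and $h=\partial_tw_r(t,x)$. This number is positive: $\partial_tw_r(t,\cdot)$ is concave, and it is not identically zero because $\psi(0,\cdot)=\infty$. In case (iii), put $a=0$ and $h=\partial_tw_0(1,x)$. Fix $v$, and let $X$ and $m_\pm$ be as in the definition of $p(v;h,a)$.

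\medskip

\emph{Step 1: localization.} By Donsker's theorem, \eqref{design} and the differentiability of $r$ at $x$, the processes
\[
X_n(s)=\frac n{\sqrt\lambda}\int_x^{x+\lambda s/n}\big(y(z)-r(x)\big)\,dz-vs
\]
converge in distribution to $X$, locally uniformly. By Theorem \ref{main}, the widths $h_n(s)=n\lambda^{-1/2}H_{2k}(x+\lambda s/n)$ converge locally uniformly to $h$, in probability. The affine change of coordinates that takes $F$ to $X_n$ takes $G_k$ to a polygon $\Gamma_n$, taut for $(X_n,h_n)$. As $G_k=S_{2k}-S_{2k-1}-H_{2k}/2$,
\[
\Gamma_n'(0-)=\sqrt\lambda\,\big(\hat y^{(k)}(x)-r(x)\big)-v-\tfrac12\sqrt\lambda\,H_{2k}'(x-).
\]
By the concavity of $H_{2k}$, the last term is $O_\P(\lambda/n)=o_\P(1)$. We remove it by adding the same linear function to $X_n$ and $\Gamma_n$, which does not affect the limit of $X_n$.

\medskip

\emph{Step 2: the sign of the slope.} Fix a path $X$ with $m_+>m_-$. There are $s_-<0<s_+$ such that $X(s_-)=m_-$, $X(s_+)=m_++h$, and
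\[
X\le m_-+h\ \text{ on }[s_-,0],\qquad X\ge m_+\ \text{ on }[0,s_+].
\]
Let $\Gamma$ be taut for $(\tilde X,\tilde h)$ on $[s_-,s_+]$, where $|\tilde X-X|\le\delta$, $|\tilde h-h|\le2\delta$ and $4\delta<m_+-m_-$. We claim that $\Gamma'(0-)>0$.

Otherwise, let $[\alpha,\beta]$, with $\alpha<0\le\beta$, be a maximal subinterval on which $\Gamma$ is non-increasing. Either $\alpha=s_-$, or $\alpha$ is a concave kink. In both cases,
\[
\Gamma(\alpha)\le m_-+h/2+2\delta.
\]
Similarly, either $\beta=s_+$ or $\beta$ is a convex kink, and $\Gamma(\beta)\ge m_++h/2-2\delta$. This contradicts $\Gamma(\alpha)\ge\Gamma(\beta)$ and proves the claim. The same argument for $-X$ gives $\Gamma'(0-)<0$ when $m_+<m_-$.

By Skorokhod's representation and Fatou's lemma,
\begin{equation}\label{signs}
\begin{aligned}
\liminf\P(\Gamma_n'(0-)>0)&\ge\P(m_+>m_-),\\
\liminf\P(\Gamma_n'(0-)<0)&\ge\P(m_+<m_-).
\end{aligned}
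\end{equation}

\emph{Step 3: the law of $m_\pm$.} Suppose first that $a=0$. By scaling, we may take $\sigma=h=1$ and replace $v$ by $vh/\sigma^2$. For $0<z<1$, the event that $(X(s))_{s\ge0}$ hits $1-z$ before $-z$ contains $\{m_+>-z\}$ and is contained in $\{m_+\ge-z\}$. The gambler's ruin formula gives
\[
\P(-m_+\le z)=\frac{e^{2vz}-1}{e^{2v}-1},
\]
extended by continuity at $v=0$. The same holds for $m_-$ with $-v$ in place of $v$. In particular, $m_+$ has no atoms. This remains true for $a\ne0$, by the Cameron--Martin theorem on bounded time intervals.

As $m_+$ and $m_-$ are independent, $\P(m_+=m_-)=0$. Hence \eqref{signs} gives
\[
\P\Big(\sqrt\lambda\,\big(\hat y^{(k)}(x)-r(x)\big)>v\Big)\to p(v;h,a).
\]
The pair $(m_+,m_-)$ tends almost surely to $(-h,0)$ as $v\to+\infty$, and to $(0,-h)$ as $v\to-\infty$. The limit therefore defines a probability distribution, which settles case (ii).

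Finally, for $a=0$ and $\sigma=h=1$,
\[
p(v;1,0)=\int_0^1\frac{e^{2vz}-1}{e^{2v}-1}\ \frac{2v\,e^{-2vz}}{1-e^{-2v}}\,dz=\frac{2v-1+e^{-2v}}{4\sinh^2v}.
\]
The derivative of this function is $-(v\coth v-1)/\sinh^2v$. In case (iii), we have
\[
\frac{h\sqrt\lambda}{\sigma^2}\sim\frac{\sqrt{\pi n\,x(1-x)}}{\sigma\,(2k)^{1/4}},
\]
and the result follows. \qed

\begin{thebibliography}{99}

\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{DM} G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.} 368 (1986), 28--42.

\bibitem{DK} P.~L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29 (2001), 1--65.

\bibitem{GGC} D. Ghoshal, S. Goswami and S. Chatterjee. Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

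\bibitem{GHJM} A. Guyader, N. Hengartner, N. J\'egou and E. Matzner-L{\o}ber. Iterative isotonic regression. arXiv:1303.4288.

\bibitem{GJNN} A. Guyader, N. J\'egou, A.~B. N\'emeth and S.~Z. N\'emeth. A geometrical approach to iterative isotone regression. arXiv:1211.3930.

\bibitem{LP} M. Lifshits and A. Podchishchailov. Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

\bibitem{LS} M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. arXiv:1405.1651.

\bibitem{MvdG} E. Mammen and S. van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.} 25 (1997), 387--413.

\bibitem{NP} J. Neveu and J. Pitman. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. \emph{S\'eminaire de Probabilit\'es XXIII}, Springer, 1989, 239--247.

\bibitem{Sch} E. Schertzer. Renewal structure of the Brownian taut string. arXiv:1509.07343.

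\bibitem{Tay} H.~M. Taylor. A stopped Brownian motion formula. \emph{Ann. Probab.} 3 (1975), 234--246.

\end{thebibliography}

\end{document}
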